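# The Period of Dominance Stripes in a Multiple Sensor Network with Broad Leakage and Long Input Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Luttrell's multiple sensor network combines neighbourhoods of width $w$, leakage of width $l$, input windows of length $L$, and $n$ independent firing events. It was argued to form dominance stripes of period $w$. This paper asks what the global optimum of its objective function looks like. The setting is a ring of nodes with top-hat windows, $s\ge2$ independent circular sensors, and $n\ge2$. The limit $L\to\infty$ is taken, with the ring size a multiple of $L$ and the mean number of firing events per input window bounded above and below.

For all odd $w\ge3$ and $l\ge1$ the optimum reduces to a single firing problem, and no network of fixed period attains it. If $w\ge5l$, the nodes of an optimal network cannot all be attached to single sensors. If $l/w$ exceeds a constant that depends only on $s$, the limiting optimum is found explicitly. In that case every network whose distortion per site is within $o(1/L)$ of the optimum has single-sensor stripes on all but a vanishing fraction of the ring, and their period is $L$.

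## 1 Theory

### 1.1 Neural Network Model

The network is that of [1], with $M$ nodes on a ring. Its $s\ge2$ sensors produce the vector

$$x=(e^{i\theta_1},\dots,e^{i\theta_s})\in\mathbb C^s=\mathbb R^{2s},$$

where the angles are independent and uniform. The average over $x$ is written $E$, and $\langle\cdot,\cdot\rangle$ is the real inner product. The input vector $X$ has $M$ sites, and site $z$ holds $e^{i\kappa z}x$. This is a noiseless complex exponential version of the training set in [1].

Fix odd integers $w\ge3$ and $l\ge1$. Let $N(v)$ be the $w$ nodes centred on $v$, and $\Lambda(j)$ the $l$ nodes centred on $j$. The partitioned mixture posterior [2], followed by leakage, is

$$\Pr(y|x)=\frac{\lambda_y(x)}M,\qquad \lambda_y(x)=\frac1l\sum_v\sum_{j\in N(v)\cap\Lambda(y)}P_v(j|x),\qquad P_v(j|x)=\frac{Q(x|j)}{\sum_{j'\in N(v)}Q(x|j')}.$$

The activities $Q$ may be the sigmoids of [1], or arbitrary positive measurable functions. Every result below holds for either class.

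### 1.2 Objective Function

With $n$ independent firing events, the quantity to be minimised is

$$D_1+D_2=\frac2nE\sum_y\Pr(y|x)\|X-x'(y)\|^2+\frac{2(n-1)}nE\Big\|X-\sum_y\Pr(y|x)\,x'(y)\Big\|^2 .$$

Site $z$ is seen only by a run $I_z=z+I_0$ of $L$ consecutive nodes containing $z$. Write the site $z$ component of the reference vector $x'(y)$ as $(M/L)e^{i\kappa z}b_z(y)$, which vanishes unless $y\in I_z$. Let $\nu=nL/M$, which is the mean number of firing events per input window, and define

$$p_y=E\lambda_y,\qquad m_z(x)=\frac1L\sum_{y\in I_z}\lambda_y(x)\,b_z(y).$$

The distortion per site is then

$$\mathcal D\equiv\frac{D_1+D_2}{2M}=\frac1M\sum_z\Big[s-2E\langle x,m_z\rangle+\Big(1-\frac1n\Big)E\|m_z\|^2+\frac1{\nu L}\sum_{y\in I_z}p_y\|b_z(y)\|^2\Big].\tag{1}$$

The *long window limit* will mean that $L\to\infty$ with $s,w,l$ fixed, $M$ a multiple of $L$, $n\ge2$, and $\nu$ in a fixed compact subset of $(0,\infty)$. It includes the case $L=M$ of unrestricted reference vectors.

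In [1] three candidate encoders are compared for a single neighbourhood, and the best is copied every $w$ nodes. When the best one divides its nodes between the sensors, this gives stripes of period $w$. Joint and factorial encoders for a single neighbourhood are compared further in [3, 4], and periodic solutions of a single firing model are studied in [5]. The question addressed here is whether the *global* optimum of equation (1) has stripes, and if so, what fixes their period.

### 1.3 Reduction to a Single Firing Event

For any sequence $c=(c_y)$ in $\mathbb C^s$ define

$$\bar c_j=\frac1l\sum_{y\in\Lambda(j)}c_y,\qquad \chi_j=\frac1l\sum_{y\in\Lambda(j)}\|c_y\|^2,$$

$$S_j(x)=2\langle x,\bar c_j\rangle-\chi_j,\qquad G_v(c)=E\max_{j\in N(v)}S_j(x).$$

Choosing the largest score $S_j$ is the minimum distortion encoding rule in the presence of leakage [6]. Thus $G_v$ is the reduction in distortion that one firing event in neighbourhood $v$ can achieve. It depends only on the $w+l-1$ terms centred on $v$, which will be called the *block* at $v$.

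Let $\rho=\rho(s,w,l)\le s$ be the supremum, over all periodic sequences, of the mean of $G_v$ over a period. For a sequence on a ring put

$$H(c)=\sum_v\big(\rho-G_v(c)\big)\ge0 .$$

A useful example is a helix $c_y=A'e^{i(\varphi\pm\xi y)}e_a$, where $e_a$ is the basis vector of sensor $a$. Put

$$r=w-1,\qquad u(\xi)=\frac{\sin(r\xi/2)}{\sin(\xi/2)},\qquad F(\xi)=\frac{\sin(l\xi/2)}{\pi l}\,\big(r+u(\xi)\big).$$

For $0<\xi<2\pi/\max(l,r)$, the $\bar c_j$ in a neighbourhood are the vertices of a convex polygon of perimeter $2\pi A'F(\xi)$. The mean of a support function is the perimeter divided by $2\pi$, so

$$G_v=2A'F(\xi)-A'^2.\tag{2}$$

In particular $\rho>0$.

Now take any network, and let $c_y=E[\lambda_yx]/p_y$ be the centroid of node $y$. Define

$$g=\frac{\nu}{1+(1-1/n)\nu\rho/s},\qquad \mathcal D_0=s-g\rho .$$

Then (see appendix A)

$$\mathcal D=\mathcal D_0+T_1+T_2+T_3,\tag{3}$$

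where

$$\begin{aligned}
T_1&=\frac{g^2}{\nu}\Big(\rho-\frac1M\sum_yp_y\|c_y\|^2\Big)\ \ge\ \frac{g^2}{\nu}\,\frac{H(c)}M,\\
T_2&=\Big(1-\frac1n\Big)\frac1M\sum_zE\Big\|m_z-\frac{g\rho}{s}x\Big\|^2,\\
T_3&=\frac1{\nu LM}\sum_z\sum_{y\in I_z}p_y\|b_z(y)-gc_y\|^2 .
\end{aligned}$$

All three terms are non-negative. The first is local, and asks each neighbourhood to encode well with one firing event. The second acts over a whole input window. The third makes the reference vectors proportional to the centroids, so the centroids show which sensors a node is attached to.

### 1.4 Optimisation

**Theorem 1.** *The following hold in the long window limit.*

1. *The optimum is $\inf\mathcal D=\mathcal D_0+o(1)$.*
2. *For each sensor $a$, the variance $R_{za}=L^{-1}\sum_{y\in I_z}p_y|c_{ya}|^2$ captured in an input window satisfies*
$$\frac1M\sum_z\Big(R_{za}-\frac\rho s\Big)^2=O(\mathcal D-\mathcal D_0).$$
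3. *For any fixed period $P$, networks with $Q(x|y+P)=Q(x|y)$ have $\liminf(\mathcal D-\mathcal D_0)>0$.*

The proof is in appendix B. The optimum is approached by placing rotated and permuted copies of a good single firing encoder along the ring, so that their biases cancel. This is a form of dithering [7].

The local problem does not involve $n$, unlike the phase diagram for a single neighbourhood in [1]. Part 3 shows that copying a solution every $w$ nodes is not optimal in this limit.

## 2 Solvable Analytic Model

In this section the attachment of the nodes is examined at the two ends of the range of $l/w$.

### 2.1 Narrow Leakage

**Corollary.** *If $w\ge5l$ then $\rho\ge3125/(32\pi^4)>1$. In the long window limit, networks with $\mathcal D-\mathcal D_0\to0$ then satisfy*

$$\frac1M\sum_yp_y\Big(\|c_y\|^2-\max_a|c_{ya}|^2\Big)\ge\rho-1-o(1),$$

*so their nodes cannot all be attached to single sensors.*

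*Proof.* Tile the $(\theta_1,\theta_2)$ torus by five squares with edges $\frac{2\pi}5(1,2)$ and $\frac{2\pi}5(-2,1)$. Each square has a centroid of squared norm

$$2\left(\frac{\sin(\pi/5)\sin(2\pi/5)}{2\pi^2/25}\right)^2=\frac{3125}{32\pi^4}.$$

Let $c$ cycle through these five centroids, repeating each $l$ times. Every neighbourhood contains the centre of a run of each kind, which gives the bound on $\rho$. The second statement follows from $T_1\to0$, $|c_{ya}|\le1$ and $\sum_yp_y=M$. ∎

### 2.2 Broad Leakage

When $l\gg w$ and $c$ varies slowly, the winner in a neighbourhood is usually one of its two end nodes. Each neighbourhood then supplies about one bit, and this bit is best spent on a single sensor. The next theorem makes this exact.

Put $\epsilon=r/l$. Let $k$ maximise $F$ on $[0,2\pi/l]$, and let $A=F(k)$. A block of a helix $Ae^{i(\varphi\pm ky)}e_a$ will be called a *pure block* of sensor $a$. Let $\Delta_v(c)$ be the distance from the block at $v$ to the nearest pure block, measured by the largest distance between corresponding terms.

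**Theorem 2.** *There is a constant $C_0$, depending only on $s$, such that $l\ge C_0w$ implies*

$$\rho=A^2=\max_{0\le\xi\le2\pi/l}F(\xi)^2 .$$

*In this range the centroids of every network satisfy $\|c_y\|\le\epsilon$. There is also a $\gamma=\gamma(s,w,l)>0$ such that every periodic sequence with $\|c_y\|\le\epsilon$ satisfies*

$$H(c)\ge\gamma\sum_v\Delta_v(c)^2.\tag{4}$$

The proof is in appendix C. For small $\epsilon$ one has $k\simeq\pi/l$ and $\rho\simeq(2\epsilon/\pi)^2$. The optimal local structure is therefore a phase map of one sensor, with wavelength about $2l$.

### 2.3 Dominance Stripes

By equation (4) a change of sensor has a cost, whereas theorem 1 requires the sensors to share almost every input window equally. These two facts determine the pattern.

**Theorem 3.** *Let $l\ge C_0w$. There is a $\sigma=\sigma(s,w,l)>0$ such that, in the long window limit,*

$$\inf\mathcal D=\mathcal D_0+\frac{g^2}{\nu}\,\frac{s\sigma+o(1)}L .$$

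*For any networks with $\mathcal D\le\inf\mathcal D+o(1/L)$, the nodes can be labelled by sensors so that the following hold.*

1. *At all but $o(M)$ nodes, the block of centroids is within $L^{-1/4}$ of a pure block of the labelling sensor.*
2. *All but $o(M)$ of the windows $I_z$ consist of exactly $s+1$ runs of constant label. The first and last runs have the same label, and each other sensor occupies one run of length $L/s+o(L)$.*

The proof is in appendix D. For two sensors the stripes alternate with width $L/2+o(L)$, whatever the value of $w$.

Multiple firing is needed for this effect, as anticipated in [1]. When $n=1$ the term $T_2$ is absent. A single helix, detuned so that it closes round the ring, then has $H=O(1/M)$, which is less than the cost of a change of sensor.

### 2.4 Comparison with Other Results

Miller, Keller and Stryker [8] found, by linear analysis and simulation, that arbor size can set the stripe width in a Hebbian model. The input window plays a similar role here. Stripes have also been obtained from wire length minimisation [9].

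Periodic minimisers are known rigorously for one-dimensional models with a scalar order parameter and competing interactions [10, 11], and the counting of walls in appendix D is standard in that subject. Those models assume the two phases at the outset. Here the phases, the cost of a wall and the long range interaction are all derived from the reconstruction error.

The constant $C_0$ has not been evaluated, and the attachment of the nodes for $w/5<l<C_0w$ remains open. The simulation in [1] uses $w=21$, $l=15$ and an input window of 41, so theorem 3 does not apply to it. Nothing is claimed about the local minima reached by gradient descent.

## A Decomposition of the Objective Function

Expand the squares in $T_2$ and $T_3$, and use

$$E\langle x,m_z\rangle=\frac1L\sum_{y\in I_z}p_y\langle c_y,b_z(y)\rangle,\qquad \Big(1-\frac1n\Big)\frac{g\rho}s+\frac g\nu=1 .$$

The terms containing $b$ reproduce those of equation (1). The other terms of $T_1+T_2+T_3$ add up to $g\rho$, which proves equation (3).

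For any sequence $c'$ with scores $S'_j$,

$$\sum_yp_y\big(\|c_y\|^2-\|c'_y-c_y\|^2\big)=\sum_vE\sum_{j\in N(v)}P_v(j|x)S'_j(x)\le\sum_vG_v(c').\tag{5}$$

Taking $c'=c$ gives the stated bound on $T_1$.

Trial networks are obtained as follows. Let $c'$ have period $L$, put $b_z(y)=gc'_y$, and use the sigmoids

$$Q(x|j)=\big[1+\exp\big(-t(S'_j(x)-s-1)\big)\big]^{-1}.$$

These need only the input site under node $j$. Since $S'_j\le s$, the distribution $P_v$ becomes uniform on the maximisers of $S'_j$ as $t\to\infty$. Let $f_v(x)$ be the mean of $\bar c'_j$ over these maximisers. Equations (3) and (5) give

$$\inf\mathcal D\le\mathcal D_0+\frac{g^2}{\nu L}\sum_{v=1}^L\big(\rho-G_v(c')\big)+g^2E\Big\|\frac1L\sum_{v=1}^Lf_v-\frac\rho sx\Big\|^2.\tag{6}$$

## B Optimum for Arbitrary Leakage

**Part 1.** The lower bound is equation (3). For the upper bound fix $\eta>0$, and take a periodic sequence $c$ whose mean $G_v$ is at least $\rho-\eta$. Let $f$ be the mean of its $f_v$ over a period, and put $I=E\langle x,f\rangle$.

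The mean of $G_v$ is $2I-Y$, where $Y$ is the mean of $\chi_j$ at the winners. Replacing $c$ by $tc$, while keeping the same winners, shows that $2tI-t^2Y\le\rho$ for all $t$. Hence $I^2\le\rho Y$, and so $(I-\rho)^2\le\rho\eta$.

Let $\mathcal G$ be the group generated by permutations of the sensors and by rotations and reflections of each sensor plane. It preserves $G_v$ and acts transitively on the torus. The stabiliser of $x$ fixes only the real multiples of $x$. Averaging with respect to Haar measure therefore gives

$$\int_{\mathcal G}Uf(U^{-1}x)\,dU=\frac Is\,x .$$

By random sampling, finitely many $U_i$ can be chosen whose average approximates this integral to within $\eta$ in $L^2$. Divide $L$ nodes into nearly equal runs, use $U_ic$ on run $i$, and repeat with period $L$. Only boundedly many blocks per period meet a join. Equation (6) gives $\limsup(\inf\mathcal D-\mathcal D_0)=O(\eta)$, and $\eta$ is arbitrary.

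**Part 2.** Apply the Cauchy–Schwarz inequality to

$$g\Big(R_{za}-\frac\rho s\Big)=E\Big\langle x_a,m_{za}-\frac{g\rho}sx_a\Big\rangle-\frac1L\sum_{y\in I_z}p_y\langle c_{ya},b_{za}(y)-gc_{ya}\rangle,$$

using $\lambda_y\le w$ and $n\ge2$. The mean square of the left hand side is $O(T_2+T_3)$.

**Part 3.** Suppose that $\mathcal D-\mathcal D_0\to0$ along a sequence of networks of period $P$. Pass to a subsequence on which the centroids converge to $c^\infty$. Two scores of $c^\infty$ with different $\bar c_j^\infty$ agree only on a null set. Hence each $f_v^\infty$ takes finitely many values, and almost everywhere it equals $\bar c_j^\infty$ at every maximiser $j$.

By equation (5), $T_1\to0$ forces the mean loss of score relative to the maximum to vanish. It follows that $\sum_jP_v(j|x)\bar c_j\to f_v^\infty$ in $L^2$. Since $T_3\to0$, the difference between $m_z$ and $gP^{-1}\sum_{v=1}^Pf_v^\infty$ tends to zero in mean square. Then $T_2\to0$ gives $P^{-1}\sum_vf^\infty_v=\rho x/s$ almost everywhere. This is impossible, because the left hand side takes finitely many values. ∎

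## C Optimum for Broad Leakage

In this appendix $\epsilon$ is small, and the constants $C$ and those implied by $\lesssim$ depend only on $s$. The main term is bounded by a quadratic form that a helix saturates, as in the method of Luttinger and Tisza [12]. The rest of the proof controls the offsets $\chi_j$.

### C.1 Bound on the Centroids

The window $\Lambda(y)$ contains $l-r$ neighbourhoods and meets $l+r$ of them, so $|\lambda_y-1|\le\epsilon$. Also $Ex=0$, and $E\langle e,x\rangle^2=\frac12$ for every unit vector $e$. Every centroid therefore has norm at most $\epsilon/(\sqrt2(1-\epsilon))\le\epsilon$.

By equation (5), replacing a periodic sequence by the centroids of its winner-take-all encoder does not decrease $\sum_vG_v$. It is thus sufficient to consider a sequence of some period $P$ with $\|c_y\|\le\epsilon$. Sums over $y$ and $v$ will run over one period.

Shift the labels so that $N(v)=\{v,\dots,v+r\}$ and $\Lambda(j)=\{j,\dots,j+l-1\}$, and define

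$$d_y=\tfrac12(c_{y+l}-c_y),\qquad\mu_y=\tfrac12(c_{y+l}+c_y),\qquad t_y=\langle d_y,\mu_y\rangle .$$

Then

$$\chi_{j+1}-\chi_j=\frac4lt_j,\qquad S_{j+1}-S_j=\frac4l\big(\langle x,d_j\rangle-t_j\big),\qquad\sum_yt_y=0.\tag{7}$$

### C.2 An Inequality for One Bit

Let $Z_\alpha$ be the union of the circles of radius $\alpha>0$ about the origin in the $s$ sensor planes. For all $d\in\mathbb C^s$ and real $t$,

$$\pi\alpha\,E|\langle x,d\rangle-t|\le\alpha^2+\|d\|^2+9t^2-\frac{\operatorname{dist}(d,Z_\alpha)^2}{4+24s}.\tag{8}$$

To prove this, write $\langle x,d\rangle=R\cos\theta$, where $R=|\sum_a\overline{d_a}e^{i\theta_a}|$ and $\theta$ is uniform and independent of $R$. Let $\psi=\frac\pi2E_\theta|R\cos\theta-t|$. This equals $\sqrt{R^2-t^2}+t\arcsin(t/R)$ when $|t|<R$, and $\frac\pi2|t|$ otherwise. Hence $\psi^2\le R^2+6t^2$ and $|\psi-R|\le\frac\pi2|t|$, so

$$2\alpha\psi=\alpha^2+\psi^2-(\psi-\alpha)^2\le\alpha^2+R^2+9t^2-\tfrac12(R-\alpha)^2 .$$

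Since $ER^2=\|d\|^2$, one has $E(R-\alpha)^2\ge(\|d\|-\alpha)^2$. Put $b^2=\|d\|^2-\max_a|d_a|^2$. Then

$$\operatorname{Var}(R^2)=\|d\|^4-\sum_a|d_a|^4\ge\|d\|^2b^2,\qquad R^2\le s\|d\|^2 .$$

Therefore $E(R-\alpha)^2\ge\operatorname{Var}R\ge b^2/(4s)$. Equation (8) now follows from $\operatorname{dist}(d,Z_\alpha)^2\le2(\|d\|-\alpha)^2+3b^2$.

### C.3 Selection of the Wavenumber

On $[0,2\pi/l]$ the function $u$ is decreasing, with $u=r(1-O(\epsilon^2))$ and $|u'(\xi)|\le r^3\xi/12$. Thus $k\le\pi/l$, and $F'(k)=0$ gives

$$0\le\cot(lk/2)\le\epsilon^2 .$$

From now on put $\alpha=A\sin(lk/2)$. Both $A$ and $\alpha$ lie between $\epsilon/C$ and $\epsilon$. Define

$$V(\xi)=r+\frac{u(\xi)^2}{u(k)},\qquad W(\xi)=\sin^2(l\xi/2)\,V(\xi),\qquad\Gamma(\xi)=1-\frac{W(\xi)}{W(k)} .$$

Note that $W(k)=\pi l\alpha$, and that $F'(k)=0$ implies $W'(k)=0$. For $|\xi|\le\pi$ and $\omega=\big||\xi|-k\big|$ it will be shown that

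$$\Gamma\gtrsim\min(1,r^2\omega^2),\qquad\Gamma\gtrsim\min\big(l^2\omega^2,\ \cos^2(l\xi/2)+\epsilon^2\big).\tag{9}$$

Take $\xi\ge0$, and use $u(\xi)^2=\sum_{|j|<r}(r-|j|)\cos j\xi$.

On $(0,2\pi/l)$ one has $(\log W)''\le-l^2/2+r^2/3\le-l^2/4$. Hence $\Gamma\gtrsim l^2\omega^2$ on $[0,2\pi/l]$.

For $2\pi/l\le\xi\le\pi/r$, each $|j|<r$ satisfies

$$\cos(j\pi/l)-\cos j\xi\ge\cos(j\xi/2)-\cos j\xi\gtrsim j^2\xi^2 .$$

Because $r\ge2$, it follows that $u(\pi/l)^2-u(\xi)^2\gtrsim r^4\xi^2$. For $\pi/r\le\xi\le\pi$ one has $|u(\xi)|\le1/\sin(\pi/2r)\le r/\sqrt2$, so the same difference is $\gtrsim r^2$.

Since $W(k)\ge W(\pi/l)=V(\pi/l)$, these estimates give, for $\xi\ge2\pi/l$,

$$\Gamma\ge\max\Big(\cos^2\frac{l\xi}2,\ 1-\frac{V(\xi)}{V(\pi/l)}\Big)\gtrsim\cos^2\frac{l\xi}2+\min(1,r^2\xi^2).$$

This proves equation (9).

Let $\hat c$ be the unitary discrete Fourier transform of the $2s$ real coordinates of $c$, and let $\delta_y=\operatorname{dist}(d_y,Z_\alpha)$. The departure of $c$ from a helix will be measured by

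$$\mathcal E=\sum_\xi\Gamma(\xi)\|\hat c(\xi)\|^2+\sum_y\delta_y^2 .$$

### C.4 Split the Objective Function into Two Parts

Write $G_v=G_v^++G_v^-$, where

$$G_v^+=\tfrac12E(\max S_j-\min S_j),\qquad G_v^-=\tfrac12E(\max S_j+\min S_j),$$

and $j$ runs over $N(v)$.

The closed path $S_v,\dots,S_{v+r},S_v$ has total variation at least twice its range. With sums over $v\le j<v+r$, equation (7) therefore gives

$$G_v^+\le\frac1l\sum_jE|\langle x,d_j\rangle-t_j|+\frac1lE\Big|\Big\langle x,\sum_jd_j\Big\rangle-\sum_jt_j\Big| .$$

Apply equation (8) with radius $\alpha$ to the first $r$ terms, and with radius $\alpha u(k)$ to the last term, whose distance term is discarded. Now sum over $v$. The constant terms give $PA^2$. The terms quadratic in $d$ give $\sum_\xi W(\xi)\|\hat c(\xi)\|^2/W(k)$. Since $r/(l\alpha)$ is bounded above and below,

$$\sum_vG_v^+\le PA^2+\sum_y\|c_y\|^2-\frac{\mathcal E}C+C\sum_yt_y^2.\tag{10}$$

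For the other part, let $\Phi(\tau)=E\max_j(2\langle x,\bar c_j\rangle-\tau\chi_j)$, and let $J^\tau$ be the first maximiser. The symmetry $x\to-x$ gives

$$G_v^-=\tfrac12\big(\Phi(1)-\Phi(-1)\big)=-\tfrac12\int_{-1}^1E\chi_{J^\tau}\,d\tau .$$

For $0\le j<r$ put $\Pi_{vj}=\frac12\int_{-1}^1\Pr(J^\tau>v+j)\,d\tau$. By symmetry this has the same value $\Pi_j^*$ for every pure block. Using equation (7), including $\sum_yt_y=0$,

$$\sum_vG_v^-=-\sum_y\|c_y\|^2-\frac4l\sum_v\sum_{j=0}^{r-1}(\Pi_{vj}-\Pi^*_j)\,t_{v+j}.\tag{11}$$

The next two subsections establish

$$\sum_yt_y^2\lesssim\epsilon^2\mathcal E,\qquad\sum_v\sum_{j=0}^{r-1}(\Pi_{vj}-\Pi_j^*)^2\lesssim r\epsilon^{-2}\mathcal E.\tag{12}$$

### C.5 Local Approximation by a Helix

Let $h=(l-1)/2$ and $h'=\lfloor h/2\rfloor$, so that $kh=\pi/2+O(\epsilon)$ and $kh'=\pi/4+O(\epsilon)$. Define

$$q_v=\frac{d_{v+h}-d_v\cos kh}{\sin kh},\qquad e_{vj}=d_{v+j}-d_v\cos kj-q_v\sin kj,\qquad e'_v=\mu_v+q_v\cot\frac{lk}2 .$$

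As functions of $v$, both $e_{vj}$ and $e'_v$ are obtained from $c$ by Fourier multipliers that vanish at $\xi=\pm k$.

The first multiplier is $\frac12(e^{il\xi}-1)$ times a function that vanishes at $\pm k$, has modulus $\lesssim1$, and has derivative $\lesssim|j|$. The second multiplier has derivative $\lesssim l$ and modulus at most $|\cos(l\xi/2)|+C\epsilon^2$. Equation (9) and Parseval's identity give

$$\sum_v\|e_{vj}\|^2\lesssim(1+j^2/r^2)\,\mathcal E,\qquad\sum_v\|e'_v\|^2\lesssim\mathcal E.\tag{13}$$

Put $\eta_v=\delta_v+\delta_{v+h'}+\delta_{v+h}+\|e_{vh'}\|$, so that $\sum_v\eta_v^2\lesssim\epsilon^{-2}\mathcal E$. Let $z_0,z_1,z_2$ be points of $Z_\alpha$ nearest to $d_v,d_{v+h'},d_{v+h}$. Then, for one choice of sign,

$$\|q_v\mp iz_0\|\lesssim\eta_v.\tag{14}$$

Since $\|q_v\|\lesssim\alpha$, this needs proof only when $\eta_v/\alpha$ is small. By definition $z_1=a_0z_0+a_2z_2+O(\eta_v)$, where the real numbers $a_0,a_2$ satisfy $a_0+a_2e^{ikh}=e^{ikh'}$ and are both close to $1/\sqrt2$. If $z_0$ and $z_2$ lay in different sensor planes, then $a_0z_0+a_2z_2$ would be at least $\alpha/2$ from every sensor plane. They therefore lie in the same plane. Taking squared norms shows that the cosine of the angle between them is $\cos kh+O(\eta_v/\alpha)$. Hence $z_2=e^{\pm ikh}z_0+O(\eta_v)$, which gives equation (14).

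It follows that $|\langle d_v,q_v\rangle|\lesssim\epsilon\eta_v$, and so

$$|t_v|=\big|\langle d_v,e'_v\rangle-\cot(lk/2)\langle d_v,q_v\rangle\big|\lesssim\epsilon\|e'_v\|+\epsilon^3\eta_v .$$

This proves the first half of equation (12).

The sequence $d^*_{vj}=z_0e^{\pm ikj}$ is the $d$-sequence of a helix of amplitude $A$, which will be called the *local helix* at $v$. It satisfies

$$\|d_{v+j}-d^*_{vj}\|\le\|e_{vj}\|+\delta_v+C\eta_v|\sin kj|.\tag{15}$$

Put $\beta_{vj}=\sqrt s\,\|d_{v+j}-d^*_{vj}\|+|t_{v+j}|$. For $0\le j<r$ one has $|\sin kj|\lesssim\epsilon$, so

$$\sum_v\sum_{j=0}^{r-1}\beta_{vj}^2\lesssim r\,\mathcal E.\tag{16}$$

Finally, $c_y=e'_y-d_y-q_y\cot(lk/2)$, and the local helix obeys the same identity with $e'=0$. Equations (13) and (15), for $0\le j\le2l$, therefore give

$$\sum_v\Delta_v(c)^2\le C(s,w,l)\,\mathcal E.\tag{17}$$

### C.6 Stability of the Winning Node

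Fix $\tau\in[-1,1]$ and $0\le j<r$, and take $v=0$ to simplify the notation. Let $\beta_j^\#$ be the largest mean of the $\beta_{0j'}$ over a subinterval of $\{0,\dots,r-1\}$ containing $j$. Put $\zeta=3\beta_j^\#/\alpha$.

Up to a common constant, the scores of the local helix are

$$S_i^*=\frac{2\alpha}{l\sin(k/2)}\cos(\theta-ki),$$

where $\theta$ is uniform. Let $J^*$ be their maximiser. It will be shown that the event that exactly one of $J^\tau,J^*$ exceeds $j$ has probability at most $\zeta$. One may assume that $\zeta<1$.

On this event write $\{J^\tau,J^*\}=\{i,i'\}$ with $i\le j<i'$. The two sets of scores rank $i$ and $i'$ oppositely, so equation (7) gives

$$|S^*_{i'}-S^*_i|\le\frac4l(i'-i)\beta_j^\# .$$

With $\theta_0=k(i+i')/2$, the left hand side is at least $\frac{8\alpha}{\pi l}(i'-i)|\sin(\theta-\theta_0)|$. Thus $\theta$ is within $\zeta$ of $\theta_0$ or of $\theta_0+\pi$.

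- In the first case $kJ^*$ is the point of $\{0,k,\dots,rk\}$ nearest to $\theta$. If $J^*=i$ then $\theta\le k(i+\frac12)$, and if $J^*=i'$ then $\theta\ge k(i'-\frac12)$. Either way $k(i'-i-1)/2\le\zeta$, and hence $|\theta-k(j+\frac12)|\le2\zeta$.
- In the second case $kJ^*$ is the point farthest from $\theta-\pi$. Either $J^*=i=0$ and $\theta_0\le kr/2\le\theta-\pi$, or $J^*=i'=r$ and these inequalities are reversed. Hence $|\theta-\pi-kr/2|\le\zeta$.

These two arcs have total length $6\zeta<2\pi\zeta$, which proves the claim. Averaging over $\tau$ gives $|\Pi_{0j}-\Pi_j^*|\lesssim\beta_j^\#/\epsilon$.

The discrete Hardy–Littlewood maximal inequality [13] states that $\sum_j(\beta^\#_j)^2\le C\sum_j\beta_{0j}^2$, with an absolute constant. Applying it for every $v$, and using equation (16), proves the second half of equation (12).

### C.7 Combine the Estimates

By equation (12) and the Cauchy–Schwarz inequality, the last term of equation (11) has modulus at most $C(r/l)\mathcal E=C\epsilon\mathcal E$. Adding equations (10) and (11) gives

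$$\sum_vG_v\le PA^2-\big(C^{-1}-C\epsilon\big)\mathcal E .$$

The bracket is positive when $l\ge C_0w$ and $C_0$ is large enough, so $\rho\le A^2$. Equation (2), with wavenumbers that are rational multiples of $2\pi$ tending to $k$, gives $\rho\ge A^2$. Equation (17) then yields equation (4). ∎

## D Derivation of the Stripe Period

Constants in this appendix may depend on $s,w,l$ and on the range of $\nu$.

### D.1 The Cost of a Wall

A *wall* is a finite sequence with $\|c_y\|\le\epsilon$ and blocks numbered $0,\dots,m$, whose first and last blocks are pure blocks of different sensors. Its cost is $\sum_{v=0}^{m-1}(\rho-G_v)$. Let $\sigma$ be the infimum of these costs.

The group $\mathcal G$ acts transitively on ordered pairs of pure blocks of different sensors. A wall can therefore be transformed to join any such pair at the same cost.

There is also an involution $U\in\mathcal G$ that exchanges the two end blocks of a given wall. The rule $c_{y+m}=Uc_y$ extends the wall to a sequence of period $2m$, whose $H$ is twice the cost of the wall. Successive blocks overlap, so they cannot be within $A/2$ of pure blocks of different sensors. Some block must therefore have $\Delta_v\ge A/2$, and equation (4) gives $\sigma\ge\gamma A^2/8>0$.

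### D.2 Upper Bound

Fix $\eta>0$ and a wall of cost at most $\sigma+\eta$. Constants in this subsection may depend on this wall.

Let $N=\lfloor L/s\rfloor$. Take three consecutive integers within a bounded distance of $kN/2\pi$, the first of which is odd. They are pairwise coprime, so one of them, $p$, has $\gcd(p,N)\le N^{1/3}$. Put $k'=2\pi p/N=k+O(1/L)$.

Form a period of length $L$ from $s$ stretches of the helices $Ae^{ik'y}e_a$, one for each sensor, each of length $N+O(1)$. Move the end blocks of each stretch by $O(1/L)$ to make them pure, and join the stretches by transformed copies of the wall.

By equation (2) and $F'(k)=0$, each unaltered helix block costs $O(L^{-2})$. Since $G_v$ is Lipschitz, the cost of a period is at most $s(\sigma+\eta)+O(1/L)$.

Within stretch $a$ one has $f_v(x)=x_a\Psi(\theta_a-k'v)e_a$. Here $\operatorname{Re}\Psi$ is the support function of the polygon in section 1.3, and $\operatorname{Im}\Psi$ is its derivative. Thus $\Psi$ has uniformly bounded variation, and its mean is $AF(k')=\rho+O(L^{-2})$.

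Any $N$ consecutive values of $k'v$ cover evenly a set of at least $N^{2/3}$ equally spaced angles. The error bound for Riemann sums then gives

$$\frac1L\sum_{v=1}^Lf_v=\frac\rho sx+O(L^{-2/3}).$$

The last term of equation (6) is therefore $O(L^{-4/3})$. Letting $L\to\infty$ and then $\eta\to0$ proves the upper bound in theorem 3.

### D.3 Lower Bound and Structure

It is sufficient to consider networks with $\mathcal D-\mathcal D_0=O(1/L)$. Their centroids have $H(c)=O(M/L)$.

Call a node $v$ *good* if $\Delta_v\le L^{-1/4}$, and label it by the sensor of the nearest pure block. By equation (4), only $O(ML^{-1/2})$ nodes are not good. Give each of these the label of the preceding good node. This proves part 1 of theorem 3.

Let $K$ be the number of changes of label round the ring. If $K>0$, choose one good node in each run. Their blocks are disjoint, because successive labels differ. Replacing these blocks by the nearest pure blocks changes $H$ by $O(KL^{-1/4})$, and turns the ring into a succession of $K$ walls. Hence

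$$\mathcal D-\mathcal D_0\ge\frac{g^2}{\nu}\,\frac{H(c)}M\ge\frac{g^2}\nu\,\frac KM\big(\sigma-o(1)\big).\tag{18}$$

In particular $K=O(M/L)$.

Each neighbourhood spreads unit weight over a bounded range, so the sum of $p_y$ over any interval equals its length up to $O(1)$. At a good node, $|c_{ya}|^2$ is $\rho+o(1)$ if the label is $a$, and $o(1)$ otherwise. Thus $R_{za}/\rho$ differs from the fraction of $I_z$ labelled $a$ by an amount whose mean over $z$ tends to zero.

By part 2 of theorem 1, there is therefore a $\zeta\to0$ such that, in all but $o(M)$ windows, every label occupies a fraction within $\zeta$ of $1/s$. Discard the other windows. Also discard those in which a change of label lies at a distance between $L/s-\zeta L$ and $L/s+\zeta L$ from either end. There are only $O(K(\zeta L+1))=o(M)$ of these.

In each remaining window all $s$ labels occur, and neither the first run nor the last is the only run of its label. Such a window contains at least $s$ changes of label. It contains exactly $s$ only if it has the form described in part 2 of theorem 3.

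Each change of label lies inside $L-1$ windows, so $K\ge(s-o(1))M/L$. Equation (18) now gives the required lower bound on $\inf\mathcal D$.

If $\mathcal D\le\inf\mathcal D+o(1/L)$, then equation (18) and appendix D.2 also give $K\le(s+o(1))M/L$. All but $o(M)$ windows must then contain exactly $s$ changes, which proves part 2. ∎
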